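\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The modulus of continuity of the Bercovici--Pata bijection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If two classically infinitely divisible laws on the line are within $\eps$ in the Kolmogorov or L\'evy metric, then their free counterparts are within $C/\log(1/\eps)$ in the same metric. The constant is absolute and the order is optimal. In the L\'evy metric the estimate extends to row sums of infinitesimal arrays, with an additional term measuring the size of the summands. The inverse bijection is not uniformly continuous, but on laws of variance at most one its modulus of continuity in the L\'evy metric has exact order $\log\log(1/\eps)/\log(1/\eps)$.
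\end{abstract}

\maketitle

\section{Introduction}

We write $*$ and $\boxplus$ for the classical and the free additive convolution of probability measures on $\R$, and $d_K$ and $d_L$ for the Kolmogorov and L\'evy metrics. Given an array $\{\mu_{nk}:n\ge1,\,1\le k\le k_n\}$ of probability measures, let $\eta_n$ be the least number such that
\[
\mu_{nk}(\{|t|>\eta_n\})\le\eta_n,\qquad 1\le k\le k_n.
\]
The array is \emph{infinitesimal} when $\eta_n\to0$. Together with real constants $c_n$, it determines two sequences of laws,
\[
\mu_n=\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n},\qquad
\nu_n=\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_n}\boxplus\delta_{c_n}.
\]

Bercovici and Pata \cite{BP} introduced a bijection $\Lambda$ from the $*$-infinitely divisible laws onto the $\boxplus$-infinitely divisible laws. For identically distributed rows and $c_n=0$, they proved that $\mu_n\to\mu$ weakly if and only if $\nu_n\to\Lambda\mu$ weakly. Chistyakov and G\"otze \cite{CG1} obtained this equivalence for every infinitesimal array, and Bercovici and Wang \cite{BW} gave another proof of it. Barndorff-Nielsen and Thorbj{\o}rnsen \cite{BT1} showed that $\Lambda$ is a homeomorphism. It is therefore uniformly continuous for $d_L$ on weakly compact sets, with an unspecified modulus.

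The proof in \cite{BW} passes from one convolution to the other through a tight sequence of L\'evy--Hin\v{c}in measures. This leaves a question. \emph{If the classical sum is known to be within $\eps$ of $\mu$, how close must the free sum be to $\Lambda\mu$, and does tightness play any role?} Rates are known in the free central limit theorem \cite{CG1,MS}, in free Poisson approximation \cite{GJ}, and for infinitely divisible approximation of free convolution powers \cite{CG2}. The work closest to our question is \cite{AJ,JV}. There the distance from an infinitely divisible law to a Gaussian law, or to a law with finitely many jump sizes, is estimated in terms of cumulants, separately in each theory. We know of no earlier general bound for the free distance in terms of the classical one.

We will prove that, for all $*$-infinitely divisible laws $\mu,\mu'$, for $0<\eps\le1/2$, and for either $d=d_K$ or $d=d_L$,
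\[
d(\mu,\mu')\le\eps\quad\Longrightarrow\quad
d(\Lambda\mu,\Lambda\mu')\le\frac{C}{\log(1/\eps)},
\]
where $C$ is an absolute constant. For arrays we obtain
\begin{equation}\label{eq:array}
d_L(\mu_n,\mu)\le\eps\quad\Longrightarrow\quad
d_L(\nu_n,\Lambda\mu)\le\frac{C}{\log(1/\eps)}+C\eta_n^{1/3}.
\end{equation}
No moment or tightness assumption is made. The logarithmic term has optimal order, even when $\mu$ is one suitably chosen law of finite variance. We do not claim that the exponent $1/3$ is optimal. The same estimate compares two infinitesimal arrays: if the L\'evy distance between their classical row sums tends to zero, then so does the distance between their free row sums, whether or not any of these sequences converges.

In this quantitative form the correspondence is no longer symmetric. The map $\Lambda^{-1}$ is not uniformly continuous, and its modulus of continuity at a single law can be arbitrarily poor. On laws of variance at most one, its modulus for $d_L$ has exact order $\log\log(1/\eps)/\log(1/\eps)$.

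The main estimate has two sources. After a dilation, a classical law known up to $\eps$ determines its L\'evy measure at resolution $1/T$, where $T^2$ is of order $\log(1/\eps)$. The free law can detect finer structure only in intervals of length $1/T$ whose L\'evy mass is $O(T^{-2})$.

Section 2 contains an interpolation formula and two approximation lemmas. The upper bounds are proved in Section 3, and the optimality of the logarithm in Section 4. Section 5 treats $\Lambda^{-1}$.

\section{Preliminaries}

The letters $c,C$ stand for positive absolute constants which may change from line to line. Let $\mathcal M$ be the set of Borel probability measures on $\R$. We put $e_\xi(t)=e^{i\xi t}$, and for a complex measure $N$ we write $\hat N(\xi)=\int e_\xi\,dN$ and denote its total variation by $\|N\|$. Integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int u\,d(\mu-\nu)\Big|\le\min\big\{d_K(\mu,\nu)\|u'\|_1,\ d_L(\mu,\nu)(\|u'\|_1+2\|u'\|_\infty)\big\}
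\end{equation}
for $\mu,\nu\in\mathcal M$. For $d=d_K$ and $d=d_L$ it is shown in \cite{BV} that
\begin{equation}\label{eq:sub}
d(\mu\boxplus\nu,\mu'\boxplus\nu')\le d(\mu,\mu')+d(\nu,\nu').
\end{equation}

For $z$ in the upper half-plane $\Cp$, set $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and $F_\mu=1/G_\mu$. Then $\Im F_\mu(z)\ge\Im z$. The Voiculescu transform $\phi_\mu(w)=F_\mu^{-1}(w)-w$ is defined near infinity in every nontangential cone, it is $o(|w|)$ there, and both statements hold uniformly over a tight family of measures. Moreover $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$; see \cite{BV,BP}. We also use subordination \cite{V2,Bi2}: if $\nu=\rho\boxplus\rho'$, then $F_\nu=F_\rho\circ\omega$ for an analytic map $\omega:\Cp\to\Cp$ such that $\Im\omega(z)\ge\Im z$ and $\omega(z)/z\to1$ nontangentially at infinity.

Given $\gamma\in\R$ and a finite positive measure $\sigma$, define the \emph{generator}
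\[
A(u)=\gamma u'(0)+\int\Big(u(t)-u(0)-\frac{tu'(0)}{1+t^2}\Big)\frac{1+t^2}{t^2}\,d\sigma(t)
\]
on bounded functions $u$ with two bounded continuous derivatives. The integrand equals $u''(0)/2$ at $t=0$. By the classical and free L\'evy--Hin\v{c}in formulas \cite{BV}, the infinitely divisible laws of the two theories are exactly the measures $\nu_*^A$ and $\nu_\boxplus^A$ given by
\begin{equation}\label{eq:LH}
\widehat{\nu_*^A}(\xi)=\exp A(e_\xi),\qquad
\phi_{\nu_\boxplus^A}(w)=\gamma+\int\frac{1+tw}{w-t}\,d\sigma(t)=w^2A\Big(\frac1{w-\cdot}\Big),
\end{equation}
and $\Lambda\nu_*^A=\nu_\boxplus^A$. We abbreviate the second function to $\phi_A$. Generators form a convex cone. If $\Pi$ is a finite positive measure, then $u\mapsto\int(u-u(0))\,d\Pi$ is a generator with $d\sigma=t^2(1+t^2)^{-1}d\Pi$. When $\Pi=\mu\in\mathcal M$, we denote it by $\mu-\delta_0$.

For $a>0$, the dilates of $\nu_*^A$ and $\nu_\boxplus^A$ by the factor $a$ both have generator $u\mapsto A(u(a\,\cdot))$. The measure $\sigma$ of this generator has mass
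\begin{equation}\label{eq:dil}
\int\frac{a^2(1+t^2)}{1+a^2t^2}\,d\sigma(t).
\end{equation}
This is continuous in $a$, tends to zero as $a\to0$, and is at least $a^2\sigma(\{0\})$.

Let $z\in\Cp$. By analytic continuation, $w=F_{\nu_\boxplus^A}(z)$ solves $w+\phi_A(w)=z$. Taking imaginary parts, as in \cite{Bi1}, we see that every solution $w\in\Cp$ satisfies
\begin{equation}\label{eq:dom}
\int\frac{1+t^2}{|w-t|^2}\,d\sigma(t)<1.
\end{equation}
The solution is unique. Indeed, two distinct solutions $w,w'$ would give $\int\frac{1+t^2}{(w-t)(w'-t)}\,d\sigma(t)=1$, contrary to \eqref{eq:dom} and the Schwarz inequality.

We will work with the harmonic functions of $z\in\Cp$
\[
\theta_z(t)=\frac1\pi\arg(z-t)\in(0,1),\qquad\Theta_\mu(z)=\int\theta_z\,d\mu.
\]
The number $\Theta_\mu(x+iy)$ is the mass of $(x,\infty)$ under the classical convolution of $\mu$ with the Cauchy law of scale $y$. Consequently, for every $y>0$,
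\begin{equation}\label{eq:theta}
d_K(\mu,\nu)=\sup_{\Cp}|\Theta_\mu-\Theta_\nu|,\qquad
d_L(\mu,\nu)\le2\sqrt y+\sup_{\Im z=y}|\Theta_\mu(z)-\Theta_\nu(z)|.
\end{equation}
The next lemma is an integrated variant of Voiculescu's differential equation for free convolution semigroups \cite{V1}.

\begin{lem}\label{lem:int}
Let $A_0,A_1$ be generators and $\mu_1,\dots,\mu_n\in\mathcal M$, where $n\ge0$. For $0\le s\le1$, put $A_s=(1-s)A_0+sA_1$, $\rho_{ks}=(1-s)\delta_0+s\mu_k$, and
\[
\nu_s=\rho_{1s}\boxplus\cdots\boxplus\rho_{ns}\boxplus\nu_\boxplus^{A_s}.
\]
Write $w_s=F_{\nu_s}(z)=F_{\rho_{ks}}(\omega_{ks})$, where $\omega_{ks}=\omega_{ks}(z)$ are the subordination functions. Then, for $z\in\Cp$,
\begin{equation}\label{eq:int}
\Theta_{\nu_1}(z)-\Theta_{\nu_0}(z)=\int_0^1\Big[(A_1-A_0)(\theta_{w_s})+\sum_{k=1}^n(\mu_k-\delta_0)(\theta_{\omega_{ks}})\Big]\,ds.
\end{equation}
Moreover, $\sum_k\Im(w_s-\omega_{ks})\le\Im w_s$.
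\end{lem}

\begin{proof}
The measures involved depend weakly continuously on $s$, so they form a tight family. Suppose first that $z$ is large and lies in a fixed cone. Then $\omega_{ks}=w_s+\phi_{\rho_{ks}}(w_s)$, and hence
\[
\sum_k(w_s-\omega_{ks})=w_s+\phi_{A_s}(w_s)-z.
\]
This identity extends to $\Cp$ and gives the last assertion.

Near infinity in the cone, the implicit function theorem shows that $\phi_{\rho_{ks}}$, and therefore $\phi_{\nu_s}$ and $F_{\nu_s}$, are continuously differentiable in $s$. For either family of measures, differentiation of $F+\phi(F)=z$ in $s$ and in $z$ yields $\partial_sG=(\partial_s\phi)(F)F'/F^2$. Apply this to $\rho_{ks}$ at the point $\omega_{ks}$ and multiply by $\omega_{ks}'$, primes denoting derivatives in $z$. The result is
\[
(\mu_k-\delta_0)\Big(\frac{\omega_{ks}'}{\omega_{ks}-\cdot}\Big)=(\partial_s\phi_{\rho_{ks}})(w_s)\frac{w_s'}{w_s^2}.
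\]
Applying the same identity to $\nu_s$ and using \eqref{eq:LH}, we obtain
\[
\partial_sG_{\nu_s}(z)=(A_1-A_0)\Big(\frac{w_s'}{w_s-\cdot}\Big)+\sum_k(\mu_k-\delta_0)\Big(\frac{\omega_{ks}'}{\omega_{ks}-\cdot}\Big).
\]
Since $2\pi i\,\partial_z\theta_z(t)=1/(z-t)$, the two sides of \eqref{eq:int} have the same gradient on an open set.

The functions $w_s,\omega_{ks}$ are continuous in $s$ at every $z\in\Cp$ by Vitali's theorem, and their imaginary parts are at least $\Im z$. Thus the integrand is locally bounded, uniformly in $s$, and both sides of \eqref{eq:int} are harmonic on $\Cp$. They differ by a constant. By dominated convergence both tend to zero as $z=iy\to\infty$, so the constant is zero.
\end{proof}

We say that $\mu\in\mathcal M$ is of \emph{class} $(p,\tau)$ if $\mu=U+V$, where $U,V$ are positive measures, $U$ is supported in $[-\tau,\tau]$, $\int t\,dU=0$, and $V(\R)\le p$. If $\mu(\{|t|>\eta\})\le\eta<1$, then subtracting the conditional mean of $\mu$ on $[-\eta,\eta]$ produces a translate of class $(\eta,2\eta)$.

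The argument of \cite{BW} replaces the Voiculescu transform of a centered summand $\mu$ by $w^2(G_\mu(w)-1/w)$, which is $\phi_{\mu-\delta_0}(w)$. We need a version of this step which is uniform along horizontal lines.

\begin{lem}\label{lem:free}
Let $\mu_1,\dots,\mu_n$ be of class $(\eta,2\eta)$, let $B$ be a generator, and put $A=B+\sum_k(\mu_k-\delta_0)$. Then
\[
d_L(\mu_1\boxplus\cdots\boxplus\mu_n\boxplus\nu_\boxplus^B,\ \nu_\boxplus^A)\le C\eta^{1/3}.
\]
\end{lem}

\begin{proof}
We may assume that $p=2\eta^{1/3}$ lies in $(0,1/18]$. Apply Lemma \ref{lem:int} with $A_0=A$, $A_1=B$ and $\Im z=\eta^{2/3}$. The integrand is $-\sum_kD_k$, where $D_k=(\mu_k-\delta_0)(\theta_{w_s}-\theta_{\omega_{ks}})$. By \eqref{eq:theta} and the last assertion of that lemma, it suffices to prove
\begin{equation}\label{eq:Dk}
|D_k|\le Cp\Big(1-\frac{\Im\omega_{ks}}{\Im w_s}\Big).
\end{equation}

Fix $k$ and $s$, and omit them as subscripts. Put $Y(t)=t/(\omega-t)$ and $q=\int|Y|^2d\mu$. We have $V(\R)\le p$, $|Y|\le p$ on the support of $U$, and $Y-t/\omega=Y^2/(1+Y)$. Hence
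\begin{equation}\label{eq:Y}
\int|Y|\,dV\le\sqrt{pq},\qquad\int|Y|^2dU\le\sqrt{pq},\qquad\Big|\int Y\,dU\Big|\le2\sqrt{pq}.
\end{equation}
Thus $\beta=\int Y\,d\rho$ satisfies $|\beta|\le3s\sqrt{pq}$. The equation $G_\rho(\omega)=1/w$ gives $1+\beta=\omega/w$ and $\int|1+Y|^2d\rho=|1+\beta|^2\,\Im w/\Im\omega$. Therefore
\[
1-\frac{\Im\omega}{\Im w}=\frac{sq-|\beta|^2}{\int|1+Y|^2d\rho}\ge\frac{sq}{4(1+sq)}\ge\frac{\min\{1,sq\}}8.
\]

The derivatives of $\theta_w$ and $\theta_\omega$ are bounded by $\eta^{-2/3}$, so $|D|\le Cp$. This settles the case $sq>1$. If $sq\le1$, then $|\beta|\le1$. The numbers $\arg(w-t)-\arg w$ and $\arg(\omega-t)-\arg\omega$ have the same sign and modulus less than $\pi$, so their difference is the principal argument of
\[
\frac{(w-t)\omega}{w(\omega-t)}=1-\beta Y(t).
\]
Thus $\pi D=\int\arg(1-\beta Y)\,d\mu$. For the integral against $V$, use $|\arg(1-\zeta)|\le\pi|\zeta|$. For the integral against $U$, use $|\log(1-\zeta)+\zeta|\le|\zeta|^2$, valid for $|\zeta|\le1/2$. By \eqref{eq:Y}, $|D|\le C|\beta|\sqrt{pq}\le Cpsq$, and \eqref{eq:Dk} follows.
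\end{proof}

Fix a real even Schwartz function $\kappa$ such that $\hat\kappa=1$ on $[-1/2,1/2]$ and $\hat\kappa=0$ outside $[-1,1]$, and write $\kappa_T(t)=T\kappa(Tt)$. The following lemma is an elementary form of the classical approximation by accompanying laws, for which see \cite{AZ}.

\begin{lem}\label{lem:class}
Let $\mu_1,\dots,\mu_n$ be of class $(p,\tau)$, with $\tau\le1$, and suppose that the numbers $s_k=\int t^2(1+t^2)^{-1}d\mu_k$ have sum at most $2$. If $T\ge1$ and $T^6(p+\tau^2)$ is smaller than a suitable absolute constant, then there is a signed measure $E$ such that $\|E\|\le T^{-2}$ and
\[
\prod_k\hat\mu_k(\xi)=\exp\Big(\sum_k(\hat\mu_k(\xi)-1)+\hat E(\xi)\Big),\qquad|\xi|\le3T.
\]
\end{lem}

\begin{proof}
The measure $X_k=(\mu_k-\delta_0)*\kappa_{6T}$ has Fourier transform $\hat\mu_k-1$ on $[-3T,3T]$. Taylor's formula for translates in $L^1$ gives
\[
\|X_k\|\le CT^2\int t^2dU_k+CT\int\min\{1,|t|\}\,dV_k\le CT^2(\tau+\sqrt p)\sqrt{s_k}.
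\]
We can therefore arrange that $\sum_k\|X_k\|^2\le T^{-2}/4$. Now take
\[
E=\sum_k\sum_{l\ge2}\frac{(-1)^{l-1}}{l}X_k^{*l}.\qedhere
\]
\end{proof}

\section{Proof of the Main Result}

In the next two statements, $A_0,A_1$ are generators with parameters $(\gamma_j,\sigma_j)$, and $\Delta=A_1-A_0$. We are also given $T\ge10$ and $\mu_0,\mu_1\in\mathcal M$, subject to the following conditions.
\begin{enumerate}
\item[(a)] $\max\{\sigma_0(\R),\sigma_1(\R)\}=5/4$.
\item[(b)] $\hat\mu_j(\xi)=\exp(A_j(e_\xi)+\hat E_j(\xi))$ for $|\xi|\le3T$, where the $E_j$ are signed measures with $\|E_j\|\le T^{-2}$.
\item[(c)] $d_K(\mu_0,\mu_1)\le e^{-KT^2}$, where $K$ is a large absolute constant fixed in the proof of Lemma \ref{lem:log}.
\end{enumerate}
What matters about $5/4$ is that it lies between $1$ and $\pi/2$. The upper bound lets us take logarithms of characteristic functions without knowing where the large jumps are. The lower bound keeps the reciprocal Cauchy transforms away from the origin.

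\begin{lem}\label{lem:log}
Under conditions \textup{(a)--(c)}, we have $|\gamma_1-\gamma_0|\le C$, and
\[
|\Delta(g)|\le CT^{-2}(\|g\|_\infty+\|g'\|_1)
\]
for every bounded continuous function $g$ whose distributional Fourier transform is supported in $[-T,T]$.
\end{lem}

\begin{proof}
Put $\eps=e^{-KT^2}$. The constants in this proof do not depend on $K$. Let $N_j=1_{\{|t|>3\}}(1+t^{-2})\sigma_j+E_j$, so that $\|N_j\|\le25/18+1/100<1.4$. On $[-3T,3T]$ we have $\hat\mu_j=\exp(b_j+\hat N_j)$, where
\[
b_j(\xi)=-\lambda_j+im_j\xi+\int_{|t|\le3}(e^{i\xi t}-1-i\xi t)\frac{1+t^2}{t^2}\,d\sigma_j(t),
\]
with $0\le\lambda_j\le1.4$, $|m_j-\gamma_j|\le4$ and $|b_j''|\le13$. A common translation changes neither $\Delta$ nor the hypotheses, so we assume $m_0=0$. Write $m=m_1$ and $b=b_1-b_0$. We first show that
\begin{equation}\label{eq:strip}
|m|<16,\qquad|\Im b(\xi)|<3\quad\text{for }|\xi|\le2T.
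\end{equation}

Suppose that $|\Im b(\xi)|=3$ at some point $|\xi|\le2T$. Choose $h=c/(1+|m|+|\xi|)\le1$ so that each $b_j$ differs from $b_j(\xi)$ by at most $0.05$ on $[\xi-h,\xi+h]$. Fix a smooth probability density $\alpha$ supported in $[-1,1]$, and put
\[
I_j=\int\hat\mu_j(\xi+hv)\alpha(v)\,dv=\int e^{i\xi t}\hat\alpha(ht)\,d\mu_j(t).
\]
By \eqref{eq:parts}, $|I_1-I_0|\le C\eps(1+|\xi|/h)$. On the other hand, $e^{-b_j(\xi)}I_j$ is an average of numbers $e^\zeta$ with $|\zeta|\le1.45<\pi/2$. Its modulus is therefore at least $c$, and its argument lies in $[-1.45,1.45]$. It follows that $I_1/I_0$ has an argument of absolute value between $0.1$ and $5.9<2\pi-0.1$. Hence $|I_1-I_0|\ge|I_0|\sin0.1\ge ce^{-7\xi^2}$, and we conclude that
\begin{equation}\label{eq:contra}
e^{-7\xi^2}\le C\eps\big(1+|\xi|(1+|m|+|\xi|)\big).
\end{equation}

Now $|\Im b(\xi)-m\xi|\le13\xi^2$ for all $\xi$. If $|m|\ge16$, then $|\Im b|$ takes the value $3$ in $(0,4/|m|)$, and \eqref{eq:contra} gives $\eps\ge c$. This is false for large $K$. Thus $|m|<16$, and for large $K$ the inequality \eqref{eq:contra} fails throughout $[-2T,2T]$. Since $\Im b(0)=0$, this proves \eqref{eq:strip}, and with it the bound on $\gamma_1-\gamma_0$.

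We next take a logarithm, in the manner of the Wiener--L\'evy theorem. Put $N=N_1-N_0$, so that $\|N\|\le2.8$. The function $\Phi(\zeta)=\zeta/(e^\zeta-1)$ is analytic for $|\Im\zeta|<2\pi$, and $|\Phi(\zeta)|\le C(1+|\zeta|)$ for $|\Im\zeta|\le6$. On $[-2T,2T]$ we thus have
\[
b+\hat N=(\hat\mu_1-\hat\mu_0)\,e^{-\hat N_0}e^{-b_0}\sum_{l\ge0}\frac{\Phi^{(l)}(b)}{l!}\hat N^l.
\]
Let $\chi$ be a smooth function supported in $[-2T,2T]$, equal to one on $[-3T/2,3T/2]$, with $|\chi|,|\chi'|\le1$. Set $f_l=\chi e^{-b_0}\Phi^{(l)}(b)/l!$. Cauchy's estimates on discs of radius $3$ give
\[
|f_l|+|f_l'|\le(l+1)3^{-l}e^{CT^2}.
\]
By the Schwarz inequality and Plancherel's theorem, $f_l=\hat Q_l$ for a measure $Q_l$ with $\|Q_l\|\le C(\|f_l\|_2+\|f_l'\|_2)$. The measure $Q=\exp(-N_0)*\sum_lQ_l*N^{*l}$, where the exponential is taken in the convolution algebra, therefore satisfies $\|Q\|\le e^{CT^2}$. We have shown that
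\begin{equation}\label{eq:Q}
\Delta(g)+\int g\,d(E_1-E_0)=\int g\,d\big((\mu_1-\mu_0)*Q\big)
\end{equation}
whenever $g=e_\xi$ and $|\xi|\le3T/2$.

If $g$ is as in the statement, all its derivatives are bounded. For $0<h<1$, the product $g(t)\hat\alpha(ht)$ is a Schwartz function with spectrum in $[-3T/2,3T/2]$, and it satisfies \eqref{eq:Q} by Fourier inversion. Letting $h\to0$, we obtain \eqref{eq:Q} for $g$. By \eqref{eq:parts},
\[
|\Delta(g)|\le2T^{-2}\|g\|_\infty+\eps e^{CT^2}\|g'\|_1,
\]
which gives the result when $K$ is large.
\end{proof}

To remove the restriction on the spectrum we use a band-limited majorant, a device familiar from smoothing inequalities \cite{Va}. Inequality \eqref{eq:dom} is what makes the resulting error as small as $T^{-2}$.

\begin{prop}\label{prop:main}
Under conditions \textup{(a)--(c)}, $d_K(\nu_\boxplus^{A_0},\nu_\boxplus^{A_1})\le CT^{-2}$.
\end{prop}

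\begin{proof}
We may assume that $T$ is large. The function $u(t)=(1+t^2)^{-1}$ satisfies $\Delta(u)=\sigma_0(\R)-\sigma_1(\R)$. Since $\hat u$ decays exponentially, $u-u*\kappa_T$ and its first two derivatives are uniformly $O(T^{-2})$. The two assertions of Lemma \ref{lem:log} then give $|\Delta(u)|\le CT^{-2}$. Thus $\sigma_s=(1-s)\sigma_0+s\sigma_1$ has mass at least $10/9$ for every $s\in[0,1]$.

By \eqref{eq:theta}, \eqref{eq:dom} and Lemma \ref{lem:int} with $n=0$, it suffices to prove $|\Delta(\theta_w)|\le CT^{-2}$ whenever $w\in\Cp$ satisfies
\begin{equation}\label{eq:doms}
\int\frac{1+t^2}{|w-t|^2}\,d\sigma_s(t)<1
\end{equation}
for some $s\in[0,1]$. As $|w-t|^2\le(1+|w|^2)(1+t^2)$, such a point has $|w|>1/3$.

Lemma \ref{lem:log} gives $|\Delta(\theta_w*\kappa_T)|\le CT^{-2}$, so it remains to consider $r=\theta_w-\theta_w*\kappa_T$. From $\theta_w(t)=\frac12-\frac1\pi\int_0^\infty\Im e^{i\xi(w-t)}\,d\xi/\xi$ we obtain
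\[
r(t)=-\frac1\pi\Im R(T(w-t)),\qquad R(\zeta)=\int_0^\infty(1-\hat\kappa(\xi))e^{i\xi\zeta}\frac{d\xi}\xi,\quad\zeta\in\Cp.
\]
For $l=0,1,2$, integrating by parts $l+2$ times gives $|R^{(l)}(\zeta)|\le C|\zeta|^{-l-2}$. Therefore $f=r$ satisfies
\begin{equation}\label{eq:decay}
|f^{(l)}(t)|\le CT^{-2}|w-t|^{-l-2},\qquad l=0,1,2.
\end{equation}
Since also $|r|\le C$, we have $|r|\le CP$, where $P(t)=(1+T^2|w-t|^2)^{-1}$.

Define
\[
M(t)=\int P(t-v/T)\,\kappa(v/2)^2\,dv.
\]
This function has spectrum in $[-T,T]$, and $\|M\|_\infty+\|M'\|_1\le C$. The inequalities
\[
(1+|v|)^{-2}\le\frac{P(t-v/T)}{P(t)}\le(1+|v|)^2,\qquad|P^{(l)}|\le CT^lP^{1+l/2}\quad(l\le2)
\]
show that $|r|\le CM$ and that $f=M$ satisfies \eqref{eq:decay} as well.

Put $\Pi_s=1_{\{|t|>1/6\}}(1+t^{-2})\sigma_s$. By \eqref{eq:decay}, the functions $r$, $M$ and their first two derivatives are $O(T^{-2})$ on $[-1/6,1/6]$. Since $|\gamma_1-\gamma_0|\le C$, it follows that
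\begin{equation}\label{eq:local}
\Big|\Delta(f)-\int f\,d(\Pi_1-\Pi_0)\Big|\le CT^{-2},\qquad f\in\{r,M\}.
\end{equation}
Lemma \ref{lem:log} applies to $M$, so $\int M\,d\Pi_0$ and $\int M\,d\Pi_1$ differ by at most $CT^{-2}$. Their convex combination $\int M\,d\Pi_s$ is at most $CT^{-2}$, by \eqref{eq:decay} and \eqref{eq:doms}. Hence both are at most $CT^{-2}$. Finally, \eqref{eq:local} gives
\[
|\Delta(r)|\le CT^{-2}+C\int M\,d(\Pi_0+\Pi_1)\le CT^{-2}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following statements hold for $0<\eps\le1/2$.
\begin{enumerate}
\item Let $d$ be either $d_K$ or $d_L$. If $\mu_0,\mu_1$ are $*$-infinitely divisible and $d(\mu_0,\mu_1)\le\eps$, then
\[
d(\Lambda\mu_0,\Lambda\mu_1)\le\frac{C}{\log(1/\eps)}.
\]
\item Let $\eta>0$. For $j=0,1$, let $B_j$ be a generator, and let $\mu_{j1},\dots,\mu_{jn_j}\in\mathcal M$, $n_j\ge0$, satisfy $\mu_{jk}(\{|t|>\eta\})\le\eta$. Put
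\[
\mu_j=\mu_{j1}*\cdots*\mu_{jn_j}*\nu_*^{B_j},\qquad
\nu_j=\mu_{j1}\boxplus\cdots\boxplus\mu_{jn_j}\boxplus\nu_\boxplus^{B_j}.
\]
If $d_L(\mu_0,\mu_1)\le\eps$, then
\[
d_L(\nu_0,\nu_1)\le\frac{C}{\log(1/\eps)}+C\eta^{1/3}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\eps$ and $\eta$ are small. Consider first (1) for $d_K$. Add $h^2\delta_0$, $h>0$, to both measures $\sigma_j$. This convolves the $\mu_j$ with the same Gaussian law, and does not increase their distance. By \eqref{eq:dil}, a common dilation produces condition (a), and dilations preserve $d_K$. Proposition \ref{prop:main} now applies with $E_j=0$ and $T^2=K^{-1}\log(1/\eps)$. The bound does not depend on $h$. Since $\Theta_\nu(z)$ is weakly continuous in $\nu$, we can let $h\to0$ by \eqref{eq:theta}.

We next prove (2). After absorbing translations into $B_j$, we may suppose that every $\mu_{jk}$ is of class $(\eta,2\eta)$. Add $h^2\delta_0$ to the measure $\sigma$ of each $B_j$, this time with $h=\sqrt{\eps+\eta}$. The law $\nu_j$ is thereby freely convolved with a semicircle law on $[-2h,2h]$, and by \eqref{eq:sub} it moves by at most $2h$ in $d_L$. This error is admissible. For the new classical laws, \eqref{eq:parts} applied to Gaussian distribution functions gives
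\[
d_K(\mu_0,\mu_1)\le\eps(1+1/h)\le2\sqrt\eps.
\]
Put $A_j=B_j+\sum_k(\mu_{jk}-\delta_0)$. In view of Lemma \ref{lem:free}, it suffices to estimate $d_K(\nu_\boxplus^{A_0},\nu_\boxplus^{A_1})$.

Dilate everything by a factor $a$ for which (a) holds. Then $a^2h^2\le5/4$, so the dilated summands are of class $(\eta,3\sqrt\eta)$. Take
\[
T^2=c\min\{\log(1/\eps),\eta^{-1/3}\}
\]
with $c$ small. Condition (c) holds, and Lemma \ref{lem:class} gives (b). Proposition \ref{prop:main} completes the proof of (2).

Statement (1) for $d_L$ follows from (2) with $n_0=n_1=0$ and $\eta\to0$.
\end{proof}

Estimate \eqref{eq:array} is the case of (2) in which $\nu_*^{B_0}$ is a point mass and $n_1=0$.

\section{Optimality of the Estimate}

A Gaussian factor conceals rapid oscillations of a L\'evy measure. This is the usual source of logarithmic lower bounds in statistical deconvolution \cite{Fan,NR}. We must place such oscillations where the free law still detects them, and do so at every scale with a single L\'evy measure.

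\begin{thm}\label{thm:sharp}
There is a $*$-infinitely divisible law $\mu$ with the following property. For every $0<\eps\le1/2$ there is a $*$-infinitely divisible law $\mu'$ such that
\[
d_K(\mu,\mu')\le\eps,\qquad d_L(\Lambda\mu,\Lambda\mu')\ge\frac{c}{\log(1/\eps)}.
\]
The laws $\mu$ and $\mu'$ can be taken to have variance at most one.
\end{thm}

\begin{proof}
Let $g(t)=(\sin\pi t/\pi t)^4$, whose Fourier transform is supported in $[-4\pi,4\pi]$. For $k\ge1$ put
\[
T_k=2^k,\qquad x_k=3+k/T_k,\qquad g_k(t)=T_k^{-1}g(T_k(t-x_k)).
\]
Note that $\int g_k\le T_k^{-2}$. Let $d\Pi=a\sum_kg_k\,dt$, where $a$ is a small absolute constant. For a large integer $j$ define
\begin{align*}
A_0(u)&=\tfrac12u''(0)+\int(u-u(0))\,d\Pi,\\
\Delta(u)&=a\int u(t)g_j(t)\sin(5\pi T_j(t-x_j))\,dt.
\end{align*}
Since $\Delta(1)=0$, each $A_s=A_0+s\Delta$, $0\le s\le1$, is a generator of the same form as $A_0$, with a L\'evy measure $0\le\Pi_s\le2\Pi$. The variance of $\nu_*^{A_s}$ is at most $1+Ca\le4$.

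We have $\Delta(e_\xi)=0$ for $|\xi|\le\pi T_j$. The inversion formula therefore gives
\begin{equation}\label{eq:close}
d_K(\nu_*^{A_0},\nu_*^{A_1})\le\frac2\pi\int_{\pi T_j}^\infty e^{-\xi^2/2}\frac{d\xi}\xi\le e^{-T_j^2}.
\end{equation}

Turning to the free laws, observe that
\[
\Delta(\theta_w)=aT_j^{-2}\Psi(T_j(w-x_j)),\qquad\Psi(\zeta)=\int\theta_\zeta(t)g(t)\sin(5\pi t)\,dt.
\]
The boundary values of $\Psi$ are $\int_x^\infty g(t)\sin(5\pi t)\,dt$, so $\Psi$ is not identically zero. Fix a closed disc $D\subset\Cp$, of radius $r$, on which $\Psi$ has no zeros, and put $D_j=x_j+D/T_j$. For large $j$ and $w\in D_j$ we have $2\le|w|\le4$, $\Im w\ge c/T_j$, and $|w-3|\le Lj/T_j$ with $L$ absolute. We claim that
\begin{equation}\label{eq:sum}
\sum_k\int\frac{g_k(t)}{|w-t|^2}\,dt\le C,\qquad w\in D_j.
\end{equation}

A term with $k\ge j$ is at most $CT_j^2/T_k^2$. For $k<j$, substitute $v=T_k(t-3)$, so that $g_k(t)=T_k^{-1}g(v-k)$. In the range $|t-3|\ge2Lj/T_j$ we have $|w-t|\ge|t-3|/2$, and this range contributes at most
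\[
4\int\frac{g(v-k)}{v^2}\,dv\le\frac4{\pi^2k^2}\int\Big(\frac{\sin\pi v}{v-k}-\frac{\sin\pi v}v\Big)^2dv\le\frac C{k^2}.
\]
In the remaining range, use $g(v-k)\le(2v/k)^4$ and $\int|w-t|^{-2}dt\le CT_j$. The contribution is at most $C(j/k)^48^{k-j}\le C(1+j-k)^48^{k-j}$. Summing these bounds proves \eqref{eq:sum}.

Let $w_*$ be the center of $D_j$. By \eqref{eq:sum} and \eqref{eq:LH}, we can fix $a$, independently of $j$, so that for $w\in D_j$ and $s\in[0,1]$,
\[
\frac1{|w|^2}+\int\frac{t^2\,d\Pi_s(t)}{|w-t|^2}\le\frac12,\qquad
|\phi_{A_s}(w_*)-\phi_{A_0}(w_*)|\le\frac{Ca}{T_j}\le\frac r{2T_j}.
\]
The first inequality implies that $|\phi_{A_s}'|\le1/2$ on $D_j$ and that $z=w_*+\phi_{A_0}(w_*)$ lies in $\Cp$. Together with the second, it shows that $w\mapsto z-\phi_{A_s}(w)$ is a contraction of $D_j$ into itself. Its fixed point is $F_{\nu_\boxplus^{A_s}}(z)$, by the uniqueness noted after \eqref{eq:dom}. As $\Psi$ has constant sign on $D$, Lemma \ref{lem:int} yields
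\[
d_K(\nu_\boxplus^{A_0},\nu_\boxplus^{A_1})\ge aT_j^{-2}\min_D|\Psi|=cT_j^{-2}.
\]

The measure $\sigma$ of $A_0$ has a unit atom at zero, so \eqref{eq:dom} gives $|G_{\nu_\boxplus^{A_0}}|<1$. Hence $\nu_\boxplus^{A_0}$ has a density bounded by $1/\pi$, and the L\'evy distance is at least half of the Kolmogorov distance just estimated. Choose the least admissible $j$ with $T_j^2\ge\log(1/\eps)$ and recall \eqref{eq:close}. The dilates of $\nu_*^{A_0}$ and $\nu_*^{A_1}$ by $1/2$ have all the required properties.
\end{proof}

The example carries over to arrays. Given $\eps_n\to0$, choose $\mu_n'$ as in the theorem, and let the $n$th row consist of $k_n$ copies of the classical $k_n$th convolution root of $\mu_n'$. The classical row sum is $\mu_n'$. By \cite{BP}, taking $k_n$ large makes both $\eta_n$ and $d_L(\nu_n,\Lambda\mu_n')$ as small as we wish. In particular, there is an infinitesimal array whose classical sums are within $e^{-n}$ of their limit, while its free sums stay at L\'evy distance at least $c/n$ from theirs.

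\section{The Inverse Bijection}

No analogue of Theorem \ref{thm:main} holds for $\Lambda^{-1}$, even if the constant may depend on one of the two laws.

\begin{prop}\label{prop:inv}
The map $\Lambda^{-1}$ is not uniformly continuous for $d_K$ or for $d_L$. Moreover, given any numbers $\eps_j>0$, there are $*$-infinitely divisible laws $\mu,\mu_1,\mu_2,\dots$ such that
\[
d_K(\Lambda\mu_j,\Lambda\mu)\le\eps_j,\qquad d_L(\mu_j,\mu)\ge2^{-j}/e.
\]
\end{prop}

\begin{proof}
A free Poisson law has compact support and no atoms outside the origin. Hence, for fixed $\lambda$, the Kolmogorov distance between the free laws with generators $\lambda(\delta_N-\delta_0)$ and $\lambda(\delta_{N+1}-\delta_0)$ tends to zero as $N\to\infty$. For $\lambda=1$, the distribution functions of the classical laws differ by $1/e$ on $[N,N+1)$. This proves the first assertion.

For $\lambda=2^{-j}$, choose a positive integer $N_j$ for which the free distance is at most $\eps_j$. Let $Z_j$ be independent Poisson variables with means $2^{-j}$. Let $\mu$ be the law of $X=\sum_kN_kZ_k$, and $\mu_j$ the law of $X+Z_j$. The first inequality follows from \eqref{eq:sub}. The second holds because the variables are integer valued and the event $\{X\le N_j<X+Z_j\}$ has probability at least $2^{-j}/e$.
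\end{proof}

Taking convolution roots as in Section 4, we obtain two infinitesimal arrays whose free row sums approach each other in $d_L$, while their classical row sums do not.

Under a variance bound there is again a modulus of continuity for $d_L$. The upper estimate below inverts the Laplace transform relation between the classical and free exponents found in \cite{BT2}. A related passage from free convolutions to characteristic functions occurs in \cite[Theorem 2.6]{CG2}. The lower estimate uses a function which has almost no low frequencies and yet stays positive on a long interval, a theme of the theory of high-pass signals \cite{Lo}.

\begin{thm}\label{thm:inv}
Let $\Omega(\eps)$ be the supremum of $d_L(\mu_0,\mu_1)$ over all $*$-infinitely divisible laws $\mu_0,\mu_1$ of variance at most one such that $d_L(\Lambda\mu_0,\Lambda\mu_1)\le\eps$. For all sufficiently small $\eps>0$,
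\[
c\,\frac{\log\log(1/\eps)}{\log(1/\eps)}\le\Omega(\eps)\le C\,\frac{\log\log(1/\eps)}{\log(1/\eps)}.
\]
\end{thm}

\begin{proof}
Let $\mu_j=\nu_*^{A_j}$ be such laws, with means $m_j$, and put $\Delta=A_1-A_0$. We may assume $m_0=0$. The variance of $\mu_j$ is $\int(1+t^2)\,d\sigma_j$, and
\[
\phi_{A_j}(w)=m_j+\int\frac{1+t^2}{w-t}\,d\sigma_j(t).
\]
Let $\Im w=3$ and $z=w+\phi_{A_0}(w)$. Then $\Im z\ge2$ and $G_{\Lambda\mu_0}(z)=1/w$. By \eqref{eq:parts}, the point $w'=F_{\Lambda\mu_1}(z)$ satisfies $|1/w'-1/w|\le C\eps$. If $|w|\le\eps^{-1/2}$, it follows that $|w'-w|\le C\eps|w|^2$. Since $\phi_{A_1}(w')-\phi_{A_0}(w)=w-w'$, and $|\phi_{A_1}'|\le1/4$ at heights at least $2$, we get
\[
|\phi_{A_1}(w)-\phi_{A_0}(w)|\le C\eps|w|^2,\qquad\Im w=3,\quad|w|\le\eps^{-1/2}.
\]
At $w=3i$ this gives $|m_1|\le1$, so $|\phi_{A_1}-\phi_{A_0}|\le2$ on the whole line $\Im w=3$. The function
\[
\frac{\phi_{A_1}(w)-\phi_{A_0}(w)}{w^2}=\Delta\Big(\frac1{w-\cdot}\Big)=-i\int_0^\infty e^{i\xi w}\Delta(e_{-\xi})\,d\xi
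\]
therefore has $L^1$ norm at most $C\sqrt\eps$ on that line. By Fourier inversion and the bounds on the means and variances,
\[
|\hat\mu_1(\xi)-\hat\mu_0(\xi)|\le|\Delta(e_\xi)|\le\min\{C\sqrt\eps\,e^{3|\xi|},\ |\xi|+\xi^2\}.
\]
Zolotarev's inequality \cite{Z} states that, for $T\ge2$,
\[
d_L(\mu_0,\mu_1)\le\frac1\pi\int_0^T|\hat\mu_1(\xi)-\hat\mu_0(\xi)|\frac{d\xi}\xi+C\frac{\log T}T.
\]
The choice $T=\frac1{12}\log(1/\eps)$ proves the upper estimate.

For the lower estimate, let $T=17\log(1/\eps)$ and $\ell=(\log T)/(4T)$. Let $S(v)=\sqrt{v^2-\ell^2}$ be the reciprocal Cauchy transform of the arcsine law on $[-\ell,\ell]$. It extends continuously to $\R$ and satisfies $\Im S(v)\ge\Im v$. Put
\[
H(v)=\sqrt T\exp\big(-Tv^2+iTS(v)\big),
\]
and let $f=\Re H$ on $[-1/4,1/4]$ and $f=0$ elsewhere on $\R$. Then $\|f\|_1\le\sqrt\pi$. On $[-\ell,\ell]$ we have $S(v)=i\sqrt{\ell^2-v^2}$, so that $f\ge T^{1/4}e^{-T\ell^2}\ge1$ there. Define $A_j(u)=\int(u-u(0))\,d\Pi_j$, where
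\[
\Pi_0=\tfrac14\big(\delta_1+f^+(t-1)\,dt\big),\qquad\Pi_1=\tfrac14\big(\delta_1+f^-(t-1)\,dt\big).
\]
The laws $\mu_j=\nu_*^{A_j}$ have variance at most $\frac14(1+\frac{25}{16}\sqrt\pi)<1$.

All jumps lie in $[3/4,5/4]$, so on this interval $\mu_j$ coincides with $e^{-\|\Pi_j\|}\Pi_j$. Thus $\mu_1$ gives no mass to $(1,1+\ell)$, whereas $\mu_0$ gives mass at least $\ell/(12e)$ to the middle third of that interval. Consequently $d_L(\mu_0,\mu_1)\ge\ell/(24e)$, which is of the required order.

It remains to estimate the free distance. Because of the common atom of $\Pi_0$ and $\Pi_1$, \eqref{eq:dom} shows that every point $w=w_s$ in Lemma \ref{lem:int} satisfies $|w-1|>1/2$. The real function $u(v)=\theta_w(1+v)-\theta_w(0)$ has derivative
\[
u'(v)=\frac1{2\pi i}\Big(\frac1{\overline w-1-v}-\frac1{w-1-v}\Big).
\]
It therefore extends analytically to $|v|<1/2$, with $|u|\le2$ for $|v|\le1/4$. In the formula
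\[
(A_0-A_1)(\theta_w)=\frac14\Re\int_{-1/4}^{1/4}u(v)H(v)\,dv
\]
we can move the path to the upper half of the circle $|v|=1/4$, on which
\[
|H(v)|\le\sqrt T\exp\big(-T(|v|^2-2(\Im v)^2+\Im v)\big)\le\sqrt Te^{-T/16}.
\]
Lemma \ref{lem:int} and \eqref{eq:theta} now give $d_K(\Lambda\mu_0,\Lambda\mu_1)\le C\sqrt Te^{-T/16}\le\eps$ for small $\eps$.
\end{proof}

\end{document}
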